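# Almost sure root-N rates for Bayesian estimators: an exact test on the prior and the size of the exceptional parameter sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the posterior mean for a stationary Markov chain has error $O(N^{-1/2})$ along almost every sample path. Under a mild lower bound on the prior mass near the true value, this happens exactly when the prior has an atom there and the masses $w_k$ of the dyadic shells around it satisfy $\sum_k w_k\sqrt{\ln(e/w_k)}<\infty$. A single prior can achieve this on any countable set of parameters, and no estimator, simulated or not, achieves it on an uncountable set. We then characterize the sets $S$ on which the constant in the law of the iterated logarithm can be uniformly improved. They are the sets whose entropy exponent $\gamma$ is less than one. The best normalized constant on $S$ lies between $\sqrt\gamma$ and $(1+\sqrt\gamma)/2$, and every value in this range occurs.

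## 1 Introduction

Let $Y_0^N=(Y_0,\dots,Y_N)$ be observations of a stationary Markov chain whose law depends on a real parameter with true value $\theta_0$. Given a prior $\pi$, the Bayesian estimator of $f(\theta_0)$ is

$$E_N[f]:=\frac{\int f(\theta)\phi_\theta(Y_0^N)\pi(d\theta)}{\int \phi_\theta(Y_0^N)\pi(d\theta)},\tag{1.1}$$

where $\phi_\theta$ is the joint density. Kohatsu-Higa, Vayatis and Yasuda [6] (see also [7]) study (1.1) together with a version $\hat E^n_{N,m}[f]$ in which the transition density is replaced by a kernel estimate built from simulations. Their main theorem includes the bound

$$|E_N[f]-f(\theta_0)|\le \frac{\Xi}{\sqrt N}\quad\text{for all }N,\text{ a.s.},\tag{1.2}$$

with a finite random variable $\Xi$, and the same bound for $\hat E^n_{N,m}[f]$.

For their priors, which have continuous positive densities, (1.2) fails in regular models whenever $f'(\theta_0)\neq0$. Proposition 3.1 (ii) of [6] would make the normalized score almost surely bounded, contrary to the law of the iterated logarithm. This observation is easy, but it raises a question: *for which priors, which estimators and which sets of parameters is a bound like (1.2) true?*

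We give three results. Theorem 2.4 is a necessary and sufficient condition on the prior for (1.2), and more generally an integral test for the almost sure rate at an atom. An atom at $\theta_0$ is necessary but not sufficient. Theorem 2.5 shows that the sets on which (1.2) can be achieved are the countable ones, so that no tuning of the simulations gives it on an interval. Theorem 2.6 treats the next scale, $\sqrt{\ln\ln N/N}$, and gives sharp upper and lower bounds on the best constant attainable on an arbitrary set.

These are questions of superefficiency. For limit distributions, Le Cam [9] showed that superefficiency is confined to a Lebesgue null set. Vovk [13, Corollary 2] proved that $\limsup_N P_\theta(\sqrt N|T_N-\theta|>c)$ can be smaller than the one-sided Gaussian tail at only countably many $\theta$. This gives Theorem 2.5 (i) for an almost sure bound with constant $\Xi$, whereas we allow any $\Xi$ and any event of positive probability. In the other direction, Cover [1] showed that a mean lying in a given countable set can be identified with finitely many errors.

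Lower bounds of iterated logarithm order go back to Farrell [4]. The closest result is that of Duchi and Haque [3], who treat arbitrary estimators with an error bound valid for all $N$, with probability $1-\alpha$, at every parameter of an interval. In the Gaussian location model, and in the normalization where maximum likelihood has constant $1$, they obtain the constant $\sqrt{(1-\alpha)/8}$. The constant $1$ is known to be optimal for confidence sequences centered at the sample mean; see for example Ramdas and Martinez-Taboada [10, Section 3.3]. Theorem 2.6 gives the constant $1$ for all estimators on every set of positive packing dimension, and identifies the smaller sets on which it can be beaten. We know of no earlier form of this characterization or of Theorem 2.4.

Section 2 contains the setting and the statements. Section 3 reduces Theorem 2.4 to Proposition 3.1, which is proved in Section 4. Section 5 gives the lower bounds for arbitrary estimators. Section 6 constructs the improved estimator and the extremal sets. A counting lemma is left to the Appendix.

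## 2 Settings and Main Theorems

### 2.1 Settings

Let $\Theta=[\theta^l,\theta^u]$, with interior $\dot\Theta$. Under $P_\theta$, the sequence $(Y_i)_{i\ge0}$ is a stationary Markov chain on $\mathbb R$ with transition density $p_\theta$ and invariant density $\mu_\theta$. Expectation is written $\mathbb E_\theta$. We set

$$\ell_N(\theta):=\sum_{i=1}^N\ln p_\theta(Y_{i-1},Y_i),\qquad \phi_\theta(Y_0^N)=\mu_\theta(Y_0)e^{\ell_N(\theta)}.$$

A prior is any Borel probability measure on $\Theta$.

An *estimator* is a sequence $T=(T_N)$ of real measurable functions of $(Y_0^N,\hat\omega)$. Here $\hat\omega$ stands for the simulations. It is independent of the data, its law does not depend on $\theta$, and we include it in $P_\theta$. With $I(\theta):=\mathbb E_\theta[\ell_1'(\theta)^2]$, put

$$\lambda_N:=\sqrt{\frac{2\ln\ln N}{N}},\qquad \Lambda_\theta(T):=\limsup_{N\to\infty}\frac{\sqrt{I(\theta)}\,|T_N-\theta|}{\lambda_N}.$$

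The best constant on a nonempty set $S\subset\dot\Theta$ is

$$c(S):=\inf\{c:\text{ some estimator }T\text{ satisfies }P_\theta(\Lambda_\theta(T)\le c)=1\text{ for all }\theta\in S\}.$$

**Definition 2.1** *Let $\mathcal N(A,r)$ be the largest number of points of $A$ at mutual distances greater than $r$. The entropy exponent $\operatorname{Dim}S$ is the infimum of the $\gamma>0$ such that $S$ is covered by countably many sets $A$, each satisfying*

$$\ln\mathcal N(A,r)=O\big((\ln(1/r))^\gamma\big)\quad\text{as }r\to0.$$

This is the analogue of packing dimension on a finer scale. It lies in $[0,1]$, and it equals $1$ for every set of positive packing dimension.

### 2.2 Main Theorems

**Assumption 2.2** *The following conditions hold throughout.*

**(1). (Observation process)** *The $\alpha$-mixing coefficients under $P_\theta$ are $O(n^{-5})$, uniformly in $\theta$. The function $\mu_\theta(y)$ is positive and jointly continuous.*

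**(2). (Regularity)** *The density $p_\theta(y,z)$ is positive and $C^3$ in $\theta$, and $\int\partial_\theta^jp_\theta(y,z)dz=0$ for $j=1,2$. The variables $G_i:=\max_{1\le j\le3}\sup_\theta|\partial_\theta^j\ln p_\theta(Y_{i-1},Y_i)|$ satisfy $\sup_\theta\mathbb E_\theta[G_1^3]<\infty$.*

**(3). (Identifiability)** *The function $I$ is continuous and positive, and $\mathbb E_{\theta_0}[\ell_1(\theta)-\ell_1(\theta_0)]<0$ whenever $\theta\ne\theta_0$.*

**Remark 2.3** **(i).** Compared with [6], we use one more derivative, an envelope with fewer moments, and uniformity in the true parameter. The assumption holds for the Ornstein–Uhlenbeck process with drift $-\theta x$ and $\theta^l>0$, observed at equidistant times. There $\ln p_\theta$ is quadratic in $(y,z)$ with smooth coefficients, and mixing is geometric, uniformly in $\theta$.

**(ii).** Under $P_\theta$, the score $\ell_N'(\theta)$ is a martingale with variance $NI(\theta)$, and $\ell_N''(\theta)$ has mean $-NI(\theta)$. Davydov's inequality $|\operatorname{Cov}(\xi,\xi')|\le C\alpha^{1/3}\|\xi\|_3\|\xi'\|_3$ (see [2]) gives $\operatorname{Var}\ell_N''(\theta)\le CN$, uniformly in $\theta$.

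In the first theorem we assume that, for some $\zeta>0$,

$$\liminf_{r\to0}\,r^{-\zeta}\pi([\theta_0-r,\theta_0+r])>0.\tag{2.1}$$

This holds for the priors of [6] and at every atom. For an arbitrary prior it holds at $\pi$-almost every point. A *gauge* is a nondecreasing function $\psi:[1,\infty)\to[1,\infty)$ such that $\psi(t)/\sqrt t$ is nonincreasing and $\psi(t^2)=O(\psi(t))$. Put

$$w_k:=\pi\big(2^{-k-1}<|\theta-\theta_0|\le2^{-k}\big),\qquad k\ge1.$$

Indices with $w_k=0$ are omitted from all sums.

**Theorem 2.4** *Let $\theta_0\in\dot\Theta$, let $\pi$ satisfy (2.1), and let $f\in C^1(\Theta)$ with $f'(\theta_0)\ne0$. The following hold $P_{\theta_0}$-a.s.*

**(i).** *If $\pi(\{\theta_0\})=0$, then $\limsup_N\sqrt N|E_N[f]-f(\theta_0)|=\infty$.*

**(ii).** *If $\pi(\{\theta_0\})>0$ and $\psi$ is a gauge, then $\limsup_N\sqrt N|E_N[f]-f(\theta_0)|/\psi(N)$ is $0$ or $\infty$ according as*

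$$\sum_k\frac{w_k\sqrt{\ln(e/w_k)}}{\psi(4^k)}\tag{2.2}$$

*converges or diverges.*

*In particular, (1.2) holds if and only if $\pi(\{\theta_0\})>0$ and $\sum_kw_k\sqrt{\ln(e/w_k)}<\infty$.*

For example, suppose that there is an atom at $\theta_0$ and that $w_k\asymp k^{-1}(\ln k)^{-b}$ with $b>1$. Then (1.2) holds exactly when $b>3/2$. For $1<b\le3/2$, the infimum of the powers of $\ln\ln N$ that can be inserted in (1.2) to make it true is $3/2-b$.

**Theorem 2.5** **(i).** *For every estimator $T$, there are at most countably many $\theta$ with $P_\theta(\sup_N\sqrt N|T_N-\theta|<\infty)>0$.*

**(ii).** *For every countable $S\subset\dot\Theta$, there is a prior with full support such that $\sqrt N(E_N[f]-f(\theta_0))\to0$ $P_{\theta_0}$-a.s., for all $\theta_0\in S$ and $f\in C^1(\Theta)$.*

On a compact interval where $f'\neq0$, the function $f$ has a Lipschitz inverse, which extends to a Lipschitz function on $\mathbb R$. We may compose it with $\hat E^n_{N,m}[f]$ and apply (i). Thus for any fixed prior, kernel and tuning, the simulated estimator satisfies (1.2) at no more than countably many points where $f'\ne0$. We make no claim about the separate bound in [6] on $E_N[f]-\hat E^n_{N,m}[f]$.

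**Theorem 2.6** **(i).** *For every estimator $T$ and every $c\ge0$,*

$$\operatorname{Dim}\{\theta\in\dot\Theta:\ P_\theta(\Lambda_\theta(T)\le c)>0\}\le c^2.$$

**(ii).** *For every nonempty $S\subset\dot\Theta$,*

$$\sqrt{\operatorname{Dim}S}\ \le\ c(S)\ \le\ \frac{1+\sqrt{\operatorname{Dim}S}}2.$$

*In particular, $c(S)<1$ if and only if $\operatorname{Dim}S<1$.*

**(iii).** *For all $\gamma\in[0,1]$ and $c\in[\sqrt\gamma,(1+\sqrt\gamma)/2]$, there is a compact $S\subset\dot\Theta$ with $\operatorname{Dim}S=\gamma$ and $c(S)=c$.*

For comparison, (3.3) below shows that the posterior mean under a continuous positive prior density has $\Lambda_\theta=1$ a.s. at every $\theta\in\dot\Theta$.

## 3 Proof of Theorems 2.4 and 2.5 (ii)

Fix $\theta_0\in\dot\Theta$, write $I=I(\theta_0)$, and regard $\pi$ as a measure in the variable $u=\theta-\theta_0$. For a standard Brownian motion $W$, set

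$$Z_t(u):=e^{uW_t-tu^2/2},\qquad M_t:=\int Z_t\,d\pi,\qquad\langle g\rangle_t:=\frac1{M_t}\int gZ_t\,d\pi,$$

$$X_t:=\sqrt t\,\langle|u|\rangle_t,\qquad B_t:=\frac1{M_t}\int\sqrt t\,|u|e^{-tu^2/2}\pi(du).$$

Since $Z_t(u)\le e^{-tu^2/2}$ when $uW_t\le0$, we have

$$X_t-2B_t\le\sqrt t\,|\langle u\rangle_t|\le X_t.\tag{3.1}$$

**Proposition 3.1** *Assume (2.1), and let $f\in C^1(\Theta)$.*

**(i).** *The chain with law $P_{\theta_0}$ and $W$ can be defined on one probability space so that a.s., as $t\to\infty$ with $N=\lfloor t/I\rfloor$,*

$$\sqrt t\,(E_N[f]-f(\theta_0))=f'(\theta_0)\sqrt t\,\langle u\rangle_t+o(X_t+1).\tag{3.2}$$

*If $\pi$ has a continuous positive density, then also*

$$E_N[f]-f(\theta_0)=f'(\theta_0)W_t/t+o(\lambda_N).\tag{3.3}$$

**(ii).** *If $\pi$ has no atom at $u=0$, then a.s. there are times $t_j\to\infty$ along which $X_{t_j}\to\infty$ and $B_{t_j}$ stays bounded.*

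**(iii).** *If $\pi$ has an atom at $u=0$, then $B_t$ is bounded, and a.s. $\limsup_t X_t/\psi(t)$ is $0$ or $\infty$ according as (2.2) converges or diverges.*

*Proof of Theorem 2.4.* By (3.1) and (3.2), for large $t$ the quantity $\sqrt t|E_N[f]-f(\theta_0)|$ is at most $CX_t+o(1)$ and at least $|f'(\theta_0)|(X_t/2-2B_t)-1$. Moreover $t\asymp N$ and $\psi(t)\asymp\psi(N)$. Parts (ii) and (iii) of the proposition now give the result. ■

The convergent case did not use $f'(\theta_0)\ne0$.

*Proof of Theorem 2.5 (ii).* List $S$ as $\theta_1,\theta_2,\dots$, with repetitions if it is finite. Let $\pi$ be the average of the uniform law on $\Theta$ and $\sum_j2^{-j}\delta_{\theta_j}$. The function $\varphi(w)=w\sqrt{\ln(e/w)}$ is increasing on $[0,1]$. It is countably subadditive because $\varphi(w)/w$ decreases. Hence at each $\theta_0\in S$,

$$\sum_k\varphi(w_k)\le\sum_j\varphi(2^{-j})+\sum_k\varphi(1\wedge C2^{-k})<\infty,$$

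and the convergent case applies with $\psi=1$. ■

## 4 Proof of Proposition 3.1

### 4.1 Proof of Proposition 3.1 (i)

We use two published facts about a centered stationary real sequence $(\xi_i)$.

- (Kuelbs and Philipp [8, Theorem 4], in a special case.) Suppose that $\mathbb E|\xi_1|^3<\infty$, that $\alpha_n=O(n^{-5})$, and that the asymptotic variance $\sigma^2$ is positive. Then, on a suitable space, $\sum_{i\le N}\xi_i=W_{\sigma^2N}+O(N^{1/2-\varepsilon})$ a.s. for some $\varepsilon\in(0,1/2)$.
- (Gál and Koksma [5].) If $\operatorname{Var}\sum_{i\le N}\xi_i=O(N)$, then $\sum_{i\le N}\xi_i=O(N^{1/2}\ln^2N)$ a.s.

Apply the first to $\ell_N'(\theta_0)$ and the second to $\ell_N''(\theta_0)+NI$. The ergodic theorem gives $\sum_{i\le N}G_i=O(N)$, and $W_t-W_{NI}=O(\ln t)$ a.s. By Taylor's formula, a.s. and uniformly in $u$,

$$\ell_N(\theta_0+u)-\ell_N(\theta_0)=\ln Z_t(u)+O\big(|u|t^{1/2-\varepsilon}+u^2t^{3/4}+|u|^3t\big).\tag{4.1}$$

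Put $R_N(u)=\phi_{\theta_0+u}(Y_0^N)/\phi_{\theta_0}(Y_0^N)$ and $\epsilon_t=t^{-1/2}\ln t$. We consider three regions.

On $|u|\le \epsilon_t$, (4.1) and the continuity of $\mu$ give $R_N=(1+o(1))Z_t$ uniformly. In this region also $f(\theta_0+u)-f(\theta_0)=f'(\theta_0)u+o(|u|)$.

On $\epsilon_t<|u|\le\delta$, with $\delta$ small, both $R_N$ and $Z_t$ are $O(e^{-tu^2/4})$, because $W_t=o(t\epsilon_t)$.

On $|u|>\delta$, both are $O(e^{-ct})$ for some $c>0$. For $R_N$, this holds because the functions $N^{-1}(\ell_N(\cdot)-\ell_N(\theta_0))$ are equi-Lipschitz. By the ergodic theorem they converge uniformly to their mean, which is continuous and negative away from $\theta_0$.

Finally, $Z_t\to1$ uniformly on $|u|\le1/t$, so (2.1) gives $M_t\ge ct^{-\zeta}$ for large $t$. Therefore $R_N$ and $Z_t$ are uniformly $o(M_t/t)$ on $|u|>\epsilon_t$. It follows that $\int R_Nd\pi=(1+o(1))M_t$ and

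$$\int(f(\theta_0+u)-f(\theta_0))R_N\,d\pi=M_t\big(f'(\theta_0)\langle u\rangle_t+o(\langle|u|\rangle_t+1/t)\big).$$

This proves (3.2).

A continuous positive density is constant up to a factor $1+o(1)$ on $|u|\le \epsilon_t$. In that case the same argument gives (3.2) with $\pi$ replaced by Lebesgue measure on $\mathbb R$ in $\langle\cdot\rangle_t$. Then $\langle\cdot\rangle_t$ is the normal law with mean $W_t/t$ and variance $1/t$. Since $W_t/t=O(\lambda_N)$, (3.3) follows. ■

### 4.2 A lemma on mixture martingales

Mixtures of the martingales $Z_t(u)$ are the tool of Robbins and Siegmund [11]. We need to know which values of $u$ carry a mixture at the moment when it becomes large.

**Lemma 4.1** *Let $\nu$ be a probability measure on $\mathbb R$ with bounded support and $\nu(\{0\})=0$.*

**(i).** *$\int Z_t\,d\nu\to0$ a.s.*

**(ii).** *Let $\tau\ge0$ be a measurable function of $u$, and suppose that*

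$$V:=\iint\exp\big(|uv|\,(\tau(u)\wedge\tau(v))\big)\nu(du)\nu(dv)\le H/4.$$

*Then with probability at least $1/(4H)$ there is a time $t$ such that*

$$\int Z_t\,d\nu=2H\quad\text{and}\quad\int_{\{\tau<t\}}Z_t\,d\nu\ge H.$$

*Proof.* (i) The integral over $|u|>\delta$ tends to $0$ because $W_t/t\to0$. The rest is a nonnegative martingale, whose supremum exceeds $\varepsilon$ with probability at most $\nu([-\delta,\delta])/\varepsilon$. Let $\delta\to0$.

(ii) The continuous nonnegative martingale $\int Z_td\nu$ starts at $1$ and tends to $0$, so it reaches $2H$ with probability $1/(2H)$. The martingale $\tilde M_t=\int Z_{t\wedge\tau(u)}(u)\nu(du)$ has second moment at most $V$, since $\mathbb E[Z_s(u)Z_{s'}(v)]=e^{uv(s\wedge s')}$. Doob's inequality gives

$$P\Big(\sup_t\tilde M_t>H\Big)\le V/H^2\le1/(4H).$$

It remains to note that $\int_{\{\tau\ge t\}}Z_td\nu\le\tilde M_t$. ■

We shall also use that $X_t$ and $B_t$ are functions of $(t,W_t)$, and that the tail $\sigma$-field $\bigcap_s\sigma(W_t:t\ge s)$ is trivial.

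### 4.3 Proof of Proposition 3.1 (ii)

Let $m_k=\pi(|u|\le2^{-k})$ for $k\in\mathbb Z$. By (2.1), $2^{(\zeta+1)k}m_k\to\infty$ as $k\to\infty$. This sequence therefore has infinitely many record indices $k$, and at each of them $m_{k-j}\le2^{(\zeta+1)j}m_k$ for all $j\ge0$. For such $k$ and $t\ge4^k$, the inequality $xe^{-x^2/4}\le1$ gives

$$\int\sqrt t|u|e^{-tu^2/2}d\pi\le\int e^{-tu^2/4}d\pi\le m_k+\sum_{j\ge1}m_{k-j}e^{-4^{j-2}}\le C_\zeta m_k.\tag{4.2}$$

Fix $K\ge1$. Apply Lemma 4.1 to $\pi$ conditioned on $|u|\le2^{-k}$, with $\tau(u)=K^2/u^2$. Here $V\le e^{K^2}$, so we can take $H=4e^{K^2}$.

At the time $t$ given by the lemma we have $t>K^24^k$. Thus $\{\sqrt t|u|\le K\}$ is contained in $\{|u|\le2^{-k}\}$, and it has mass at most $1/2$ under $\langle\cdot\rangle_t$. Also $M_t\ge m_k$. Hence, by (4.2),

$$X_t\ge K/2\quad\text{and}\quad B_t\le C_\zeta.$$

Since $k$ can be arbitrarily large, the event that this occurs at arbitrarily large times has probability at least $1/(4H)$. It is a tail event, so it has probability one. Let $K$ run through the integers. ■

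### 4.4 Proof of Proposition 3.1 (iii)

We have $M_t\ge\pi(\{0\})$, and $M_t\to\pi(\{0\})$ by Lemma 4.1 (i). So $B_t$ is bounded, and it suffices to study

$$X_t^*:=\frac{\sqrt t}{\psi(t)}\int|u|Z_t\,d\pi.$$

Put $A_k=\{2^{-k-1}<|u|\le2^{-k}\}$, $y_k=\ln(e/w_k)$ and $h_k=\sqrt{y_k}/\psi(4^k)$. The series (2.2) is $\sum h_kw_k$.

*Convergent case.* Let $t_k=128\cdot4^ky_k$. For $u\in A_k$ and $1\le t\le t_k$, the monotonicity properties of $\psi$ give $\sqrt t|u|/\psi(t)\le\sqrt{128}\,h_k$.

The maximal inequality for $Z_t(\pm a)$ gives

$$P(|W_t|>at\text{ for some }t\ge s)\le2e^{-a^2s/2}.$$

For $a=2^{-k-3}$ and $s=t_k$, the right side is $2e^{-y_k}\le w_k$, which is summable. By the Borel–Cantelli lemma there is a random $k_0$ such that $|W_t|\le t|u|/4$ whenever $k\ge k_0$, $u\in A_k$ and $t\ge t_k$. For large $t$, the same inequality holds for all $|u|>2^{-k_0}$.

Let $\nu$ be the finite measure $\sum_kh_k\pi|_{A_k}$. For large $t$ we obtain

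$$X_t^*\le\sqrt{128}\int Z_t\,d\nu+\int\sqrt t|u|e^{-tu^2/4}d\pi.$$

The first term tends to $0$ by Lemma 4.1 (i), and the second by dominated convergence.

*Divergent case.* The indices with $w_k<k^{-2}$ contribute a finite amount to (2.2). So for each $K\ge1$ there is a finite set $\mathcal K$ of indices $k\ge K$, all with $w_k\ge k^{-2}$, such that $\Sigma:=\sum_{\mathcal K}h_kw_k\ge K$. Take

$$\nu=\Sigma^{-1}\sum_{k\in\mathcal K}h_k\pi|_{A_k},\qquad\tau=4^ky_k/2\ \text{ on }A_k.$$

For $u\in A_j$ and $v\in A_k$ with $j\le k$, convexity gives

$$\exp\big(|uv|(\tau(u)\wedge\tau(v))\big)\le\exp(2^{j-k}y_j/2)\le1+2^{j-k}e^{y_j/2}.$$

Moreover $\nu(A_j)e^{y_j/2}\le\sqrt{ew_jy_j}\le\sqrt e$. Therefore

$$V\le1+2\sum_k\nu(A_k)\sum_{j\le k}2^{j-k}\sqrt e\le1+4\sqrt e<8,$$

and Lemma 4.1 applies with $H=32$.

On $A_k$ with $k\in\mathcal K$ we have $\tau\le16^k$, so $\psi(\tau)\le C\psi(4^k)$. Hence $t>\tau(u)$ implies

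$$\frac{\sqrt t|u|}{\psi(t)}\ge\frac{\sqrt{\tau}|u|}{\psi(\tau)}\ge ch_k,$$

where $c>0$ depends only on $\psi$. With probability at least $1/128$ there is thus a time $t\ge4^K/2$ with $X_t^*\ge32c\Sigma\ge32cK$. Letting $K\to\infty$ shows that the tail event $\{\limsup X_t^*=\infty\}$ has positive probability, and so probability one. ■

## 5 Lower Bounds for Arbitrary Estimators

### 5.1 Two likelihood estimates

Fix an integer $R\ge1$, and let $Q_\theta$ be the law of the chain with transition density $p_\theta$ started uniformly on $[-R,R]$. Then $Q_\theta\le C_RP_\theta$ for all $\theta$, and $Q_\theta$ is equivalent to $P_\theta$ on $\{|Y_0|\le R\}$. On $\mathcal F_N:=\sigma(Y_0^N,\hat\omega)$ we have $dQ_\theta/dQ_m=e^{\ell_N(\theta)-\ell_N(m)}$.

**Lemma 5.1** **(i).** *There is $C_0$ such that $|Q_\theta(\Gamma)-Q_m(\Gamma)|\le C_0\sqrt N|\theta-m|$ for all $\theta,m\in\Theta$ and $\Gamma\in\mathcal F_N$.*

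**(ii).** *Let $U\subset\Theta$ be a closed interval, $J>\max_UI$ and $\delta>0$. There are $C,n_0,d>0$ such that, for $N\ge n_0$ and $\theta,m\in U$ with $|\theta-m|\le d$,*

$$Q_m\big(\ell_N(\theta)-\ell_N(m)<-C-JN(\theta-m)^2/2\big)\le\delta.$$

*Proof.* (i) The score $\ell_N'(m)$ has mean zero under $Q_m$. By Taylor's formula, the Kullback–Leibler divergence on $\mathcal F_N$ is at most $\frac12C_RN(\theta-m)^2\mathbb E_mG_1$. Apply Pinsker's inequality.

(ii) By Remark 2.3 (ii) and Markov's inequality, there is $C_1$, independent of $m$ and $N$, such that with $Q_m$-probability at least $1-\delta$,

$$|\ell_N'(m)|\le C_1\sqrt N,\qquad|\ell_N''(m)+NI(m)|\le C_1\sqrt N,\qquad\sum_{i\le N}G_i\le C_1N.$$

On this event, with $y=\sqrt N|\theta-m|$,

$$\ell_N(\theta)-\ell_N(m)\ge-C_1y-\tfrac12y^2\big(I(m)+C_1n_0^{-1/2}+C_1d\big).$$

Put $\varepsilon=J-\max_UI$. Choose $n_0$ and $d$ with $C_1(n_0^{-1/2}+d)\le\varepsilon/2$, and use $C_1y\le\varepsilon y^2/4+C_1^2/\varepsilon$. ■

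### 5.2 An inequality for trees

Fix an estimator $T$, the data $R,U,J$ above, a positive sequence $(\rho_N)$ and an integer $n\ge3$. Set

$$\Omega(\theta):=\{|T_N-\theta|\le\rho_N\text{ for all }N\ge n\}.$$

We call $\{\theta\in U:Q_\theta(\Omega(\theta))\ge1/n\}$ a *piece*. Suppose that $\theta\in U$, and that with positive $P_\theta$-probability $|T_N-\theta|\le\rho_N$ for all large $N$. Then $\theta$ belongs to a piece for some $R$ and $n$.

Given points $(\theta_v)_{v\in\{0,1\}^D}$, called leaves, let $U_v$ be the convex hull of the leaves whose index begins with the word $v$. The points form a *tree of depth $D$ with ratios $\eta_1,\dots,\eta_D$* if the following holds for every word $v$ of length $j-1<D$: the interval $U_{v0}$ lies to the left of $U_{v1}$, the gap between them has length $g_v>0$, and both have length at most $\eta_jg_v$.

As in Duchi and Haque [3], we let the estimator read off the digits of $v$ one at a time. Sharp constants come from measuring both errors of each test against a parameter placed inside the gap.

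**Proposition 5.2** *Let $\delta>0$. There are $\kappa,d\in(0,1]$, depending only on $R,U,J,n,\delta$ and the model, with the following property. Take a tree in $U$ of diameter at most $d$, and numbers $a\in[0,2]$, $q_j\in(0,1/2]$ and $x_j\in[1,1/\eta_j]$. For $v$ of length $j-1$, put $N_v=\lfloor(2x_j/g_v)^2\rfloor+1$, and suppose that*

$$\sqrt{N_v}\,\rho_{N_v}\le x_j\quad\text{for all such }v\text{ and }j.\tag{5.1}$$

*Let $q(v)$ be the probability of the word $v$ when the digits are independent and the $j$-th equals $1$ with probability $q_j$. Then*

$$\sum_{v\in\{0,1\}^D}q(v)Q_{\theta_v}(\Omega(\theta_v))\le2\delta+\exp\Big(-\kappa\sum_{j=1}^De_j\Big)+3C_0\sum_{j=1}^D\eta_jx_j,\tag{5.2}$$

*where $e_j=\min\{e^{-Ja^2x_j^2/2},\ q_je^{-J(2-a)^2x_j^2/2}\}$.*

*Proof.* Apply Lemma 5.1 (ii) with some $J'\in(\max_UI,J)$. Decrease $d\le1$ so that $4/d^2\ge n\vee n_0$, which makes every $N_v\ge n\vee n_0$. We have

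$$2x_j<\sqrt{N_v}\,g_v\le2x_j+1\le3x_j.\tag{5.3}$$

The times $N_v$ are nondecreasing along branches, since $x_{j+1}/g_{vi}\ge1/(\eta_jg_v)\ge x_j/g_v$.

Let $\Gamma_\emptyset$ be the whole space. Split $\Gamma_v$ into $\Gamma_{v0}$ and $\Gamma_{v1}$ according as $T_{N_v}$ is or is not to the left of the midpoint of the gap. Both events belong to $\mathcal F_{N_v}$. By (5.1) and (5.3), $\rho_{N_v}<g_v/2$. Hence $\Omega(\theta_v)\subset\Gamma_v$ for every leaf.

Put $m_v=\theta_v$ for leaves, and $m_v=\max U_{v0}+ag_v/2$ otherwise. In both cases $m_v\in U_v$. For $v$ of length $j-1$, (5.3) gives

$$\sqrt{N_v}|m_{v0}-m_v|\le ax_j+4,\qquad\sqrt{N_v}|m_{v1}-m_v|\le(2-a)x_j+4.$$

We have $J'(y+4)^2\le Jy^2+C$ for all $y\geq0$. Lemma 5.1 (ii) therefore provides $\kappa\in(0,1]$ such that, on $\mathcal F_{N_v}$ and outside an event of $Q_{m_v}$-probability at most $2\delta$,

$$\min\Big\{(1-q_j)\frac{dQ_{m_{v0}}}{dQ_{m_v}},\ q_j\frac{dQ_{m_{v1}}}{dQ_{m_v}}\Big\}\ge\kappa e_j.$$

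Consequently

$$(1-q_j)Q_{m_{v0}}(\Gamma_{v1})+q_jQ_{m_{v1}}(\Gamma_{v0})\ge\kappa e_j\big(Q_{m_v}(\Gamma_v)-2\delta\big).\tag{5.4}$$

The event $\Gamma_v$ is determined at the time attached to the parent of $v$, and $m_v,m_{v0},m_{v1}\in U_v$. By Lemma 5.1 (i) and (5.3),

$$(1-q_j)Q_{m_{v0}}(\Gamma_v)+q_jQ_{m_{v1}}(\Gamma_v)\le Q_{m_v}(\Gamma_v)+3C_0\eta_{j-1}x_{j-1},\tag{5.5}$$

where the last term is absent for $j=1$.

Let $s_j=\sum_{|v|=j}q(v)Q_{m_v}(\Gamma_v)$. Subtracting (5.4) from (5.5) and averaging over $v$, we get

$$s_j-2\delta\le(1-\kappa e_j)(s_{j-1}-2\delta)+3C_0\eta_{j-1}x_{j-1}.$$

Iteration from $s_0=1$ gives (5.2). ■

### 5.3 Proof of Theorem 2.5 (i)

The set in question is covered by countably many pieces with $U=\Theta$ and $\rho_N=K/\sqrt N$, where $K$ is a positive integer. Suppose that one piece is uncountable, and take $\delta=1/(8n)$.

An uncountable set has two distinct condensation points. So for any $\eta>0$, it contains two uncountable subsets, one to the left of the other, whose diameters are at most $\eta$ times the gap between them. By iteration, the piece contains trees of diameter at most $d$, of any depth $D$ and any constant ratio $\eta$.

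Apply (5.2) with $a=1$, $q_j=1/2$ and $x_j=K$. The left side is at least $1/n$. The right side is smaller than $1/n$ if we choose first $D$ large and then $\eta$ small. This is a contradiction. ■

### 5.4 Proof of Theorem 2.6 (i)

We may assume $c<1$. Take $c<c'<c''<\sqrt s<1$.

Suppose that $P_\theta(\Lambda_\theta(T)\le c)>0$. Choose a rational $J>I(\theta)$ with $c/\sqrt{I(\theta)}<c'/\sqrt J$, and a closed interval $U\ni\theta$ with rational endpoints on which $I<J$. This shows that the set in question is covered by countably many pieces with

$$\rho_N=c'\lambda_N/\sqrt J.\tag{5.6}$$

Let $A$ be one of them, and take $\delta=1/(8n)$. For small $r$, put

$$L=\lceil\log_2(1/r)\rceil,\quad D=\lceil L^s\rceil,\quad\eta_j=L^{-2},\quad x_j=c''\sqrt{2\ln L/J},\quad a=1,\quad q_j=1/2.$$

Suppose that an interval of length $d$ contains $(56L^3)^D$ points of $A$ at mutual distances greater than $r$. Lemma 7.1 extracts from them a tree with the above depth and ratios. Its gaps exceed $r$, so $\ln\ln N_v\le\ln L+1$, and (5.1) holds for small $r$.

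As $r\to0$, we have $\sum e_j=\frac12DL^{-c''^2}\to\infty$ and $\sum\eta_jx_j\to0$. The left side of (5.2) is at least $1/n$, so this is impossible for small $r$.

Covering $U$ by finitely many intervals of length $d$, we conclude that $\ln\mathcal N(A,r)=O(L^s\ln L)$. Since $s$ can be taken arbitrarily close to $c^2$, the result follows. ■

## 6 An Improved Estimator and the Extremal Sets

### 6.1 The iterated logarithm along sparse scales

Let $\tilde\theta_N$ be the posterior mean under the uniform prior, rounded down to a multiple of $1/N$. We call $k=\lfloor\ln N\rfloor$ the *level* of $N$. The next lemma is the easy half of the law of the iterated logarithm for subsequences; see Weber [14].

**Lemma 6.1** *Let $s>0$, and let $\mathcal K\subset\mathbb N$ satisfy $\#(\mathcal K\cap[1,k])=O(k^s)$. Let $s'>s$ and $\theta_0\in\dot\Theta$. Then $P_{\theta_0}$-a.s., for all large $N$ with level in $\mathcal K$,*

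$$\sqrt{I(\theta_0)}\,|\tilde\theta_N-\theta_0|\le\sqrt{s'}\lambda_N.$$

*Proof.* By (3.3) and scaling, $\sqrt{I(\theta_0)}(\tilde\theta_N-\theta_0)=W'_N/N+o(\lambda_N)$ for a standard Brownian motion $W'$. Take $s''\in(s,s')$ and an integer $m$ with $s''e^{-1/m}>s$. Cut $[e^k,e^{k+1}]$ into $m$ intervals of ratio $e^{1/m}$. The reflection principle gives

$$P\big(|W'_t|>\sqrt{2s''t\ln k}\text{ for some }t\in[e^k,e^{k+1}]\big)\le2m\,k^{-s''e^{-1/m}}.$$

The right side is summable over $\mathcal K$, and the Borel–Cantelli lemma applies. ■

### 6.2 Proof of Theorem 2.6 (ii)

Put $a_k=e^{-k/2}$ and $b_k=ka_k$. At the level $k$ of $N$, we have $a_k=o(\lambda_N)$ and $\lambda_N=o(b_k)$. Call the level $k$ *active* for $S$ if some two points of $S$ have their distance in $(2a_k,b_k]$.

**Proposition 6.2** *Let $0\le\gamma\le\beta\le1$ and $\operatorname{Dim}S\le\gamma$. Suppose that the number of active levels up to $k$ is $O(k^{\beta+\varepsilon})$ for every $\varepsilon>0$. Then $c(S)\le(\sqrt\beta+\sqrt\gamma)/2$.*

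The value $\beta=1$ is always allowed, which gives the upper bound in Theorem 2.6 (ii). The lower bound follows from Theorem 2.6 (i). The proof of the proposition borrows the heavy and light dichotomy used for trees by Sleator and Tarjan [12].

*Proof.* Fix $\varepsilon>0$. Cover $S$ by nonempty sets $S_j\subset\Theta$, $j\ge1$, with $\ln\mathcal N(S_j,a_k)=O(k^{\gamma+\varepsilon})$. Let $\nu_{jk}$ be the uniform law on a maximal $a_k$-separated subset of $S_j$, and put

$$\nu=\sum_{j,k\ge1}\frac{2^{-j}}{k(k+1)}\nu_{jk},\qquad h_\theta(r)=-\ln\nu([\theta-r,\theta+r]).$$

For each $\theta\in S$, the function $h_\theta$ is nonnegative and nonincreasing, and $h_\theta(a_k)=O(k^{\gamma+\varepsilon})$. Call $\theta$ *light* at level $k$ if $h_\theta(a_k)-h_\theta(b_k)\ge\ln2$, and *heavy* otherwise.

*Each point is light at few levels.* Split the levels up to $k$ into residue classes modulo $\lceil2\ln k\rceil$. Within a class the intervals $(a_i,b_i]$ are disjoint, so $\theta$ is light at no more than $h_\theta(a_k)/\ln2$ levels of the class. The total is $O(k^{\gamma+2\varepsilon})$.

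*Nearby heavy points almost coincide.* Suppose that $2a_k<|\theta-\theta'|\le b_k-a_k$. The intervals of radius $a_k$ around the two points are disjoint, and their union lies in both intervals of radius $b_k$. So the point whose small interval has the lesser mass is light.

*The estimator.* For $\theta\in S$, define

$$\varrho_k(\theta)=\begin{cases}\sqrt{\gamma+3\varepsilon}&\text{if }k\text{ is active and }\theta\text{ is light at }k,\\ \sqrt{\beta+3\varepsilon}&\text{if }k\text{ is active and }\theta\text{ is heavy at }k,\\ 2&\text{if }k\text{ is not active.}\end{cases}$$

With $k$ the level of $N$, let

$$\mathcal C_N=\{\theta\in S:\ \sqrt{I(\theta)}\,|\tilde\theta_N-\theta|\le\varrho_k(\theta)\lambda_N\}.$$

Set $T_N=(\inf\mathcal C_N+\sup\mathcal C_N)/2$, or $T_N=\tilde\theta_N$ if $\mathcal C_N$ is empty. This is measurable because $\tilde\theta_N$ takes finitely many values.

Let $\theta_0\in S$. Apply Lemma 6.1 to the levels at which $\theta_0$ is light, to the active levels, and to all levels. It shows that a.s. $\theta_0\in\mathcal C_N$ for large $N$. Then $|T_N-\theta_0|\le\frac12\operatorname{diam}\mathcal C_N$.

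Since $I$ is bounded below, $\operatorname{diam}\mathcal C_N=O(\lambda_N)=o(b_k)$, and $I=I(\theta_0)+o(1)$ on $\mathcal C_N$. Consider two points of $\mathcal C_N$. If the level is not active, or if both points are heavy, their distance is at most $2a_k=o(\lambda_N)$. Otherwise the level is active and one of them is light. As $\gamma\le\beta$, their distance is then at most

$$\big(\sqrt{\gamma+3\varepsilon}+\sqrt{\beta+3\varepsilon}+o(1)\big)\lambda_N/\sqrt{I(\theta_0)}.$$

Hence $\Lambda_{\theta_0}(T)\le(\sqrt{\gamma+3\varepsilon}+\sqrt{\beta+3\varepsilon})/2$ a.s. Let $\varepsilon\to0$. ■

If $S$ is closed, then under any $\theta_0\in\dot\Theta\setminus S$ the set $\mathcal C_N$ is eventually empty. In that case the gain on $S$ costs nothing at the other parameters.

### 6.3 Proof of Theorem 2.6 (iii)

Define $\beta\in[\gamma,1]$ by $c=(\sqrt\beta+\sqrt\gamma)/2$. If $\beta=0$, take for $S$ a single point. Otherwise put $\alpha=\gamma/\beta$ and

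$$r_k=(k+1)^{-3k^{1/\beta}},\qquad\vartheta(\omega)=\theta_*+b\sum_{k\ge1}\omega_kr_k\quad(\omega\in\{0,1\}^{\mathbb N}).$$

Here $\theta_*$ and $b\in(0,1]$ are chosen so that $\vartheta$ takes its values in $\dot\Theta$. We have $r_{k+1}\le(k+1)^{-3}r_k$. Therefore two sequences that first differ at digit $k$ have images at a distance in $[br_k/2,2br_k]$, ordered as that digit. Let

$$\mathcal A=\Big\{\omega:\ \sum_{j\le k}\omega_j\le k^\alpha\ln(ek)\text{ for all }k\Big\},\qquad S=\vartheta(\mathcal A).$$

The set $S$ is compact.

*Upper bounds.* Elements of $\mathcal A$ have at most $(k+1)^{k^\alpha\ln(ek)}$ different prefixes of length $k$. For $k=\lceil(\ln(1/r))^\beta\rceil$, a prefix determines the image to within $r$. Hence $\operatorname{Dim}S\le\alpha\beta=\gamma$.

The distances in $[br_j/2,2br_j]$ make only $O(\ln k)$ of the levels up to $k$ active, and they make none active unless $j=O(k^\beta)$. Proposition 6.2 gives $c(S)\le c$.

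*Lower bound.* Let $\mathbb P$ be the law of independent digits with $\mathbb P(\omega_k=1)=q_k:=k^{\alpha-1}/2$. The sums $\sum_{j\le k}q_j$ diverge and are at most $\frac12k^\alpha\ln(ek)$. By the strong law of large numbers, the constraint defining $\mathcal A$ holds a.s. for all large $k$. Replacing finitely many digits by $0$ then shows that $\mathbb P(\mathcal A)>0$.

Suppose that $c(S)<c'<c''<c$. As in Section 5.4, there is an estimator for which $S$ is covered by countably many pieces satisfying (5.6). For one of these pieces $A$, the closure $F$ of $\vartheta^{-1}(A)$ has measure $p:=\mathbb P(F)>0$. Enlarge the interval $U$ slightly, keeping $I<J$ on it, and take $\delta=p/(8n)$.

For every $k_0$ there is a cylinder of length $k_0$ in which $F$ has conditional probability at least $p$. For large $k_0$, its image lies in $U$ and has diameter at most $d$. For each extension $v$ of this cylinder by $D$ digits, choose $\theta_v$ in the image of the extended cylinder, and in $A$ whenever possible. Cylinders are open, so this is possible whenever the extended cylinder meets $F$. The leaves in $A$ thus have total weight at least $p$.

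Index the generations by $k=k_0+1,\dots,k_0+D$. The leaves form a tree with ratios $\eta_k=4(k+1)^{-3}$. Use the weights $q_k$ above, and take

$$x_k=c''\sqrt{\frac{2\ln k}{\beta J}},\qquad a=\frac{\sqrt\beta}{c},\qquad\text{so that}\quad2-a=\frac{\sqrt\gamma}{c}.$$

In generation $k$ we have $\ln\ln N_v\sim\beta^{-1}\ln k$, uniformly in $v$ and $D$. So (5.1) and $1\le x_k\le1/\eta_k$ hold once $k_0$ is large. Since $c''<c$,

$$e_k\ge\min\{k^{-1},q_kk^{-\alpha}\}=\frac1{2k}.$$

Letting $D\to\infty$ in (5.2) gives

$$\frac pn\le\frac p{4n}+3C_0\sum_{k>k_0}\eta_kx_k,$$

which is false for large $k_0$. Thus $c(S)=c$.

Finally, if $\operatorname{Dim}S$ were smaller than $\gamma$, Proposition 6.2 would give $c(S)<c$. Hence $\operatorname{Dim}S=\gamma$. ■

## 7 Appendix

### 7.1 Trees in separated sets

**Lemma 7.1** *Let $r,\eta\in(0,1)$ and $L=\lceil\log_2(1/r)\rceil$. Let $F$ be a subset of an interval of length at most $1$, with mutual distances greater than $r$. If $\#F\ge(56L/\eta)^D$, then $F$ contains a tree of depth $D$ with all ratios equal to $\eta$.*

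*Proof.* Let $n=\#F\ge2$. There are at least $n^2/4$ unordered pairs of points, and their distances lie in $(2^{-L},1]$. So for some $s$, at least $n^2/(4L)$ pairs have their distance in $(s,2s]$.

Divide the line into cells of length $\eta s/3$, and let $n_i$ be the number of points in cell $i$. Call two cells partners if they contain the two ends of such a pair. Partners are at distance at least $s/3$, and each cell has at most $14/\eta$ partners. Let $m$ be the largest value of $n_i\wedge n_{i'}$ over pairs of partners. Summing over these pairs,

$$\frac{n^2}{4L}\le\sum n_in_{i'}\le m\sum(n_i+n_{i'})\le\frac{14mn}\eta.$$

Thus $F$ has two subsets, one to the left of the other, each with at least $n\eta/(56L)$ points and with diameter at most $\eta$ times the gap between them.

Repeat this inside each subset for $D$ generations, and keep one point from each final set. Discarding points can only shrink the hulls and widen the gaps, so the points kept form the required tree. ■
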